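# A short proof of the validity of the maximum cross-correlation test for high-dimensional white noise

Claude

*Autonomous unpublished manuscript*

## Summary

We give a self-contained proof that the white noise test of Chang, Yao & Zhou (2017) has asymptotically correct size when the dimension grows exponentially in a power of the sample size. One Taylor expansion reduces the Gaussian approximation to the concentration of a lag-window covariance estimator. The bootstrap requires the same estimate, so one elementary moment bound serves for both. We use no blocking, coupling, truncation or exponential inequality, and no central limit theorem is quoted. The range of admissible bandwidths is enlarged. We also identify a mild requirement on the kernel at the origin, missing from the original statement, which is necessary and sufficient for its conclusion.

## 1. Introduction

Checking a vector time series for serial correlation is difficult when the number of components is comparable to the sample size or exceeds it. Chang et al. (2017) based a test on the largest absolute sample auto- or cross-correlation, and simulated its critical value from a normal distribution with a kernel-estimated covariance matrix. Their main result, Theorem 1, states that the size tends to the nominal level for $\beta$-mixing white noise of exponentially growing dimension.

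The existing proof has several layers. It refers to Chang et al. (2018) for the Gaussian approximation and for the analysis of the kernel estimator. That approximation relies on the large-and-small-block argument of Chernozhukov et al. (2019), which in turn requires a high-dimensional central limit theorem for independent vectors. Exponential inequalities for mixing sums, a Gaussian comparison theorem and an anti-concentration theorem are also needed. Later results for dependent data, including the $\alpha$-mixing theorem of Chang et al. (2024) and the approximation of Bastian et al. (2026), retain the blocks. Under the different assumption of physical dependence, Jirak et al. (2026) obtain the optimal rate by a much longer argument.

In this paper we work with the dependent sum directly. We show that it nearly satisfies the Gaussian integration-by-parts formula, the main error being that of a lag-window estimator of its covariance matrix. The bootstrap vector nearly satisfies the same formula, with the error of another lag-window estimator. Both errors are bounded by counting the terms in a moment expansion. Every step is proved in the Appendix. The price is a poor rate of convergence, about which the theorem makes no claim.

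The individual devices are known. The expansion in Lemma 3 goes back to Stein (1972) and Bolthausen (1982). The closest high-dimensional argument is that of Zhang & Cheng (2014), who combine Slepian interpolation with the deletion of a neighbourhood. They require exact independence outside the neighbourhood and truncate the summands, and they reach other processes by $m$-dependent approximation. Fang & Koike (2021) derive high-dimensional bounds from exact integration-by-parts formulae. The smoothing and interpolation in Lemma 5 follow Chatterjee (2005), Röllin (2013) and Chernozhukov et al. (2013). The counting in Lemma 1 is in the tradition of Doukhan & Louhichi (1999), and the total variation argument preceding it is as in Yu (1994). The convexity argument in Lemma 4 appears, for unit variances, in Chernozhukov & Koike (2026). Our contribution is the short route through these devices, together with the exact condition on the kernel.

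For a vector, matrix or array, $|\cdot|_\infty$ is the largest absolute entry and $|\cdot|_1$ is the sum of the absolute entries. We write $|\cdot|_2$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the entrywise inner product of matrices, $\|U\|_q=(E|U|^q)^{1/q}$ and $x_+=\max(x,0)$.

## 2. Methodology

### 2.1. The test

We recall the procedure of Chang et al. (2017). The observations $\varepsilon_1,\ldots,\varepsilon_n$ come from a centred, weakly stationary series $\varepsilon_t=(\varepsilon_{1,t},\ldots,\varepsilon_{p,t})^{\mathrm T}$. The null hypothesis $H_0$ is that $E(\varepsilon_{t+k}\varepsilon_t^{\mathrm T})=0$ for all $k\ne0$. Put $\sigma_i^2=E(\varepsilon_{i,t}^2)$ and $\hat\sigma_i^2=n^{-1}\sum_{t=1}^n\varepsilon_{i,t}^2$.

Fix an integer $K\ge1$ and let $d=p^2K$. Index the coordinates of $\mathbb R^d$ by the triples $(i,j,k)$ with $i,j\le p$ and $k\le K$, listing $(1,1,1)$ first. Let $X_t$ have coordinates $\varepsilon_{i,t+k}\varepsilon_{j,t}1(t+k\le n)$. Let $D$ and $\hat D$ be diagonal with entries $(\sigma_i\sigma_j)^{-1}$ and $(\hat\sigma_i\hat\sigma_j)^{-1}$, respectively. Define
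$$
S=n^{-1/2}\sum_{t=1}^nX_t,\qquad T_n=|\hat DS|_\infty,\qquad \Xi_n=DE(SS^{\mathrm T})D .
$$
Thus $T_n$ is $n^{1/2}$ times the largest absolute sample correlation at lags $1,\ldots,K$. Let $G\sim N(0,\Xi_n)$ and $H(x)=\mathrm{pr}(|G|_\infty\le x)$. The following is Proposition 1 of Chang et al. (2017).

**Proposition 1.** *Assume $H_0$ and Conditions 1–4 of Section 3. There is a $\delta_1>0$, depending only on $r_1$ and $r_2$, such that if $\log p=O(n^{\delta_1})$, then*
$$
\sup_x|\mathrm{pr}(T_n\le x)-H(x)|\to0,\qquad n\to\infty .
$$

### 2.2. Estimation of $\Xi_n$

Let $\mathcal K$ be an even function, continuous at zero, with $\mathcal K(0)=1$. Let $b_n\to\infty$ be a bandwidth and $\tilde n=n-K$. The estimator of $\Xi_n$ is
$$
\hat\Xi_n=\hat D\hat J_n\hat D,\qquad \hat J_n=\frac1{\tilde n}\sum_{s,t=1}^{\tilde n}\mathcal K\Big(\frac{s-t}{b_n}\Big)X_sX_t^{\mathrm T}.
$$
As in the original procedure, the $\tilde n\times\tilde n$ matrix $\Theta$ with entries $\mathcal K\{(s-t)/b_n\}$ is nonnegative definite. A draw from $N(0,\hat\Xi_n)$ is then given by $\hat G=\tilde n^{-1/2}\hat D\sum_{t\le\tilde n}\eta_tX_t$, where $\eta\sim N(0,\Theta)$ is independent of the data.

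Let $\hat H$ be the distribution function of $|\hat G|_\infty$ given the data. At level $\alpha\in(0,1)$, the test rejects when $T_n$ exceeds $\widehat{\mathrm{cv}}_\alpha=\inf\{x:\hat H(x)\ge1-\alpha\}$. Any convention may be used if some $\hat\sigma_i$ vanishes.

## 3. Theoretical properties

The assumptions on the series are those of Chang et al. (2017). If its law changes with $n$, they are understood to hold uniformly in $n$. All constants are positive and free of $n$ and $p$.

*Condition 1.* For every $i$, $\sigma_i^2\ge C_1$.

*Condition 2.* For some $r_1\in(0,2]$ and all $i$, $t$ and $x>0$, $\mathrm{pr}(|\varepsilon_{i,t}|>x)\le C_2\exp(-C_3x^{r_1})$.

*Condition 3.* For some $r_2\in(0,1]$ and all $h\ge1$, $\beta_h\le\exp(-C_4h^{r_2})$. Here the $\beta$-mixing coefficient $\beta_h$ is the supremum over $t$ of the total variation distance between the joint law of $(\varepsilon_s)_{s\le t}$ and $(\varepsilon_s)_{s\ge t+h}$ and the product of their laws.

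*Condition 4.* For some $\iota>0$ and every $(i,j,k)$, the moments $\mu_{m,q}=E|q^{-1/2}\sum_{t=m+1}^{m+q}\varepsilon_{i,t+k}\varepsilon_{j,t}|^{2+\iota}$ satisfy
$$
C_5^{-1}<\liminf_{q\to\infty}\inf_{m\ge0}\mu_{m,q}\le\limsup_{q\to\infty}\sup_{m\ge0}\mu_{m,q}<C_5 .
$$

Of Condition 4 we use only the lower bound, and only for one triple. The approximation of Bastian et al. (2026) likewise needs just one nondegenerate coordinate. The behaviour of the kernel at the origin enters through
$$
\omega_n=1-\mathcal K(1/b_n),
$$
which is nonnegative and tends to zero.

**Theorem 1.** *Assume $H_0$ and Conditions 1–4. Let $\mathcal K(x)=O(|x|^{-\tau})$ as $|x|\to\infty$, where $\tau>1$, and let $b_n\asymp n^\rho$ with $0<\rho<\min\{(\tau-1)/\tau,1/3\}$. There is a $\delta_2>0$, depending only on $r_1,r_2,\rho$ and $\tau$, such that*
$$
\mathrm{pr}(T_n>\widehat{\mathrm{cv}}_\alpha)\to\alpha,\qquad n\to\infty, \tag{1}
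$$
*whenever $\log p=O\{(n^{-1}+\omega_n)^{-\delta_2}\}$. In particular, if*
$$
\omega_n=O(n^{-\nu})\quad\text{for some }\nu\in(0,1], \tag{2}
$$
*then (1) holds whenever $\log p=O(n^{\delta})$, where $\delta=\nu\delta_2$.*

The bandwidth range contains the original one, $0<\rho<\min\{(\tau-1)/(3\tau),r_2/(2r_2+1)\}$. Requirement (2) holds for every kernel that is Hölder continuous at zero, including the quadratic spectral, Parzen and Bartlett kernels. It is implied by the differentiability assumed in the later work of Chang et al. (2023).

The statement in Chang et al. (2017) omits (2), and lets $\delta$ depend only on the constants in Conditions 1–4. The next result shows that it is false in that literal form.

**Theorem 2.** *There is a bounded white noise of each dimension $p$, satisfying Conditions 1–4 with constants free of $p$, with the following property. Let $\mathcal K$ and $b_n$ be as in Theorem 1. For some $\delta_3=\delta_3(\rho,\tau)>0$, which may be kept fixed when $\rho$ is decreased, $\mathrm{pr}(T_n>\widehat{\mathrm{cv}}_\alpha)\to1$ along any sequence of sample sizes on which $\log p\le n^{\delta_3}$ and $\omega_n\log p\to\infty$.*

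*Remark 1.* If (2) fails, then $\omega_nn^\delta$ is unbounded for every $\delta>0$, and by Theorem 2 no exponent $\delta$ is admissible. Hence Theorem 1 gives the original conclusion for exactly those kernels and bandwidths for which it is true.

Such failure is possible under the original assumptions. Take $\mathcal K$ convex and decreasing on $(0,\infty)$, equal to $1-1/\log(1/x)$ near zero, and of order $x^{-2}$ at infinity. It is nonnegative definite by Pólya's criterion, and $\omega_n\asymp1/\log n$. The exponent must also depend on the bandwidth: for $\mathcal K(x)=(1+x^2)^{-1}$ and small $\rho$, Theorem 2 excludes every $\delta>2\rho$.

## Appendix

### A.1. Technical lemmas

We assume $H_0$ and Conditions 1–4, and take $n$ large. The letters $C$ and $A$ denote positive constants that are free of $n$ and $p$ and may change from line to line, with $A$ depending only on $r_1$ and $r_2$. Put $\ell=\log(3d)$, and write
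$$
x\lesssim y\quad\text{if}\quad x\le C\ell^Ay .
$$
Rescaling the components changes none of $T_n$, $\Xi_n$ and $\hat\Xi_n$. The $\sigma_i$ are bounded above and below, so we may take $\sigma_i=1$. Then $E(X_t)=0$ and $\Xi_n=\mathrm{var}(S)$.

Call a family of random variables *regular* if its members satisfy $\|U\|_q\le Cq^A$ for all $q\ge1$. Centred normal variables with bounded variances are regular. By Condition 2 and Hölder's inequality, so are products of at most four of the $\varepsilon_{i,t}$, centred or not. For at most $d^2$ regular variables, the choice $q=4\ell$ gives
$$
\big\|\max_a|U_a|\big\|_4\le\Big(\sum_aE|U_a|^q\Big)^{1/q}\lesssim1. \tag{A1}
$$

Mixing is used through one inequality. Let $U$ be a function of the observations in an interval of time. Let $V$ be a function of those at distance at least $h$ from the interval, on either side. Then, with $\beta_0=1$,
$$
|\mathrm{cov}(U,V)|\le4\beta_h^{1/2}\|U\|_4\|V\|_4 . \tag{A2}
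$$
This is clear for $h=0$. For $h\ge1$, make the left group of observations independent of the other two, then make the middle group independent of the right one, and finally restore the joint law of the left and right groups. Each step costs at most $\beta_h$ in total variation. The law $Q$ of $(U,V)$ is therefore within $3\beta_h$ of the product $Q'$ of its marginals. The Cauchy–Schwarz inequality gives
$$
\Big|\int uv\,\mathrm d(Q-Q')\Big|^2\le6\beta_h\int u^2v^2\,\mathrm d(Q+Q')\le12\beta_h\|U\|_4^2\|V\|_4^2 ,
$$
which proves (A2). In particular,
$$
|E(X_{t+h}X_t^{\mathrm T})|_\infty\le C\gamma_h,\qquad\gamma_h=\exp\{-C_4(h-K)_+^{r_2}/2\}. \tag{A3}
$$

**Lemma 1.** *Let $Y_1,\ldots,Y_n$ be centred and regular, with $Y_t$ a function of $\varepsilon_t,\ldots,\varepsilon_{t+L}$, where $L\ge1$. Then $(nL)^{-1/2}\sum_tY_t$ is regular, uniformly in $n$ and $L$.*

*Proof.* For an integer $q\ge1$,
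$$
E\Big(\sum_tY_t\Big)^{2q}\le(2q)!\sum_{t_1\le\cdots\le t_{2q}}|E(Y_{t_1}\cdots Y_{t_{2q}})| .
$$
For each tuple let $g=\max_i\min_{j\ne i}|t_i-t_j|$ and $h=(g-L)_+$. Apply (A2) to the most isolated factor and the product of the others. By Hölder's inequality, the tuple contributes at most $(Cq^A)^{2q}\beta_h^{1/2}$.

Every $t_i$ is an endpoint of a gap $t_{j+1}-t_j$ of length at most $g$. Hence at least $q$ of the $2q-1$ gaps have length at most $L+h$. A tuple is determined by $t_1$ and its gaps, so at most $4^qn^q(L+h+1)^q\le\{8nL(h+1)\}^q$ tuples have a given value of $h$. Condition 3 gives $\sum_{h\ge0}(h+1)^q\beta_h^{1/2}\le(Cq^{1/r_2})^q$. The moment is therefore at most $(Cq^A)^{2q}(nL)^q$. ∎

By Lemma 1 the coordinates of $S$ are regular. For the first coordinate, Condition 4 and the Cauchy–Schwarz inequality give
$$
C^{-1}\le(E|S_1|^{2+\iota})^2\le E(S_1^2)\,E|S_1|^{2+2\iota}\le CE(S_1^2).
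$$
Together with (A3), this shows that
$$
|\Xi_n|_\infty\le C,\qquad\mathrm{var}(G_1)\ge C^{-1}. \tag{A4}
$$

**Lemma 2.** *Let $w$ be an even function on the integers, $N\in\{\tilde n,n\}$ and $V_w=N^{-1}\sum_{s,t=1}^Nw(s-t)X_sX_t^{\mathrm T}$. Then*
$$
E|V_w-EV_w|_\infty\lesssim n^{-1/2}\sum_{h=0}^{N-1}|w(h)|(h+1)^{1/2},\qquad
|EV_w-\Xi_n|_\infty\le C\sum_{h=0}^{N-1}|1-w(h)|\gamma_h+\frac Cn .
$$

*Proof.* For each $h\ge0$, apply Lemma 1 with $L=h+K$ to the centred entries of $\sum_{t\le N-h}X_{t+h}X_t^{\mathrm T}$, and then use (A1). Negative lags give the transposed matrices. Summing over lags proves the first bound.

By (A3), replacing $w$ by $1$ changes $EV_w$ by at most the first term of the second bound. The matrix $n\Xi_n-NEV_1$ consists of the terms with $\max(s,t)>N$, so its entries are bounded, again by (A3). Hence $|EV_1-\Xi_n|_\infty\le C/n$. ∎

For a three times continuously differentiable $f$ on $\mathbb R^d$, let $\|f\|=\max_{k=1,2,3}\sup_y|\nabla^kf(y)|_1$. For an integrable random vector $Y$, define
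$$
\Delta(Y)=\sup_{\|f\|\le1}\big|E\{Y^{\mathrm T}\nabla f(Y)-\langle\Xi_n,\nabla^2f(Y)\rangle\}\big| .
$$
If $Y\sim N(0,\Xi')$, integration by parts gives $E\{Y^{\mathrm T}\nabla f(Y)\}=E\langle\Xi',\nabla^2f(Y)\rangle$, so that
$$
\Delta(Y)\le|\Xi'-\Xi_n|_\infty. \tag{A5}
$$
The next lemma shows that, for $S$, a lag-window estimator plays the part of $\Xi'$.

**Lemma 3.** *We have $\Delta(S)\lesssim n^{-1/4}$.*

*Proof.* Let $m$ be the least integer with $\gamma_m\le(nd)^{-2}$. Then $m\le C\{\log(nd)\}^{1/r_2}\lesssim n^{1/8}$. Take $w(h)=1(|h|\le m)$ and $N=n$, and put $U_t=n^{-1/2}\sum_{s=1}^nw(s-t)X_s$. If $\|f\|\le1$, Taylor expansion about $S$ gives
$$
\nabla f(S)=\nabla f(S-U_t)+\nabla^2f(S)U_t+R_t,\qquad|R_t|_1\le|U_t|_\infty^2 .
$$
Multiply by $n^{-1/2}X_t^{\mathrm T}$ and sum over $t$ to obtain
$$
\begin{aligned}
S^{\mathrm T}\nabla f(S)-\langle\Xi_n,\nabla^2f(S)\rangle
={}&n^{-1/2}\sum_tX_t^{\mathrm T}\nabla f(S-U_t)\\
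&+\langle V_w-\Xi_n,\nabla^2f(S)\rangle+n^{-1/2}\sum_tX_t^{\mathrm T}R_t .
\end{aligned}
$$
We bound the absolute values of the three expectations on the right.

The vector $S-U_t$ involves only observations at distance at least $m-K$ from $[t,t+K]$. By (A2), applied to each coordinate, the first is at most $Cn^{1/2}d\gamma_m\le C/n$. By Lemma 2, the second is at most
$$
E|V_w-\Xi_n|_\infty\lesssim m^{3/2}n^{-1/2}+n\gamma_m+n^{-1}.
$$
By Hölder's inequality and (A1), the third is at most
$$
n^{-1/2}\sum_tE(|X_t|_\infty|U_t|_\infty^2)\lesssim m^2n^{-1/2}.
$$
Each bound is $\lesssim n^{-1/4}$. ∎

The last two lemmas turn a bound on $\Delta$ into a bound on distribution functions. They use no property of $\Xi_n$ other than (A4).

**Lemma 4.** *Uniformly in $x\in\mathbb R$ and $\zeta>0$, $H(x+\zeta)-H(x)\lesssim\zeta^{1/4}$.*

*Proof.* Write $G_a=v_a^{\mathrm T}Z$ with $Z\sim N(0,I_d)$, and let $M(z)=\max_a|v_a^{\mathrm T}z|$. Let $g=\psi\circ M$, where $\psi'(y)=\min\{(y-x)_+,\zeta\}$. Then $g$ is convex, Lipschitz and piecewise quadratic. As a function of $z_a$, the derivative $\partial_ag$ can jump only upwards. Integrating by parts in $z_a$ and discarding the jumps gives
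$$
E\{\partial_a^2g(Z)\}\le E\{Z_a\partial_ag(Z)\}.
$$
Let $\mathcal E=\{x<M(Z)\le x+\zeta\}$, and let $\sigma$ be the length of a vector $v_a$ attaining $M(Z)$. Outside finitely many hyperplanes $M$ is locally linear. So, almost surely, $\sum_a\partial_a^2g(Z)=1_{\mathcal E}\sigma^2$ and $Z^{\mathrm T}\nabla g(Z)=\psi'(M)M\le\zeta M$. Summing over $a$ and using (A1), we get
$$
E(1_{\mathcal E}\sigma^2)\le\zeta E|G|_\infty\lesssim\zeta .
$$
Now $|G_1|\le M\le\sigma\max_{v_a\ne0}|G_a|/|v_a|_2$. The Cauchy–Schwarz inequality and (A1) give $E(1_{\mathcal E}|G_1|)\lesssim\zeta^{1/2}$. Since $G_1$ has a bounded density by (A4),
$$
\mathrm{pr}(\mathcal E)\le\mathrm{pr}(|G_1|\le\zeta^{1/4})+\zeta^{-1/4}E(1_{\mathcal E}|G_1|)\lesssim\zeta^{1/4}.\qquad∎
$$

**Lemma 5.** *For every integrable $Y$, $\sup_x|\mathrm{pr}(|Y|_\infty\le x)-H(x)|\lesssim\Delta(Y)^{1/13}$.*

*Proof.* For $0<\zeta\le1$, put $P(y)=\sum_a2\cosh(\ell y_a/\zeta)$ and $\phi=(\zeta/\ell)\log P$. Then $|y|_\infty\le\phi(y)\le|y|_\infty+\zeta$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. The function $F=\chi\{(\phi-x)/\zeta\}$ satisfies
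$$
1(|y|_\infty\le x)\le F(y)\le1(|y|_\infty\le x+2\zeta). \tag{A6}
$$
Since $|\nabla^kP|_1\le(\ell/\zeta)^kP$, the chain rule gives $\|F\|\lesssim\zeta^{-3}$.

Let $f_u(y)=EF\{uy+(1-u^2)^{1/2}G\}$ for $0\le u\le1$, so that $\|f_u\|\le u\|F\|$. For $0<u<1$, differentiation and integration by parts in $G$ yield
$$
\frac{\mathrm d}{\mathrm du}Ef_u(Y)=\frac1uE\{Y^{\mathrm T}\nabla f_u(Y)-\langle\Xi_n,\nabla^2f_u(Y)\rangle\}.
$$
Hence $|EF(Y)-EF(G)|\le\|F\|\Delta(Y)$. By (A6) and Lemma 4, the supremum in the statement is $\lesssim\zeta^{-3}\Delta(Y)+\zeta^{1/4}$. If $0<\Delta(Y)\le1$, take $\zeta=\Delta(Y)^{4/13}$. If $\Delta(Y)=0$, let $\zeta\to0$. If $\Delta(Y)>1$, there is nothing to prove. ∎

### A.2. Proof of Proposition 1

Let $\theta=\max_i|\hat\sigma_i^2-1|$. Lemma 1 and (A1) give $\|\theta\|_2\lesssim n^{-1/2}$ and $\||S|_\infty\|_2\lesssim1$. When $\theta\le1/2$ we have $|\hat D-I_d|_\infty\le2\theta$, and hence $\big|T_n-|S|_\infty\big|\le2\theta|S|_\infty$. By Markov's inequality,
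$$
\mathrm{pr}\big(\big|T_n-|S|_\infty\big|>n^{-1/4}\big)\lesssim n^{-1/4}.
$$
Apply Lemmas 3 and 5 to $S$, and use Lemma 4 to shift the threshold by $n^{-1/4}$. This gives
$$
\sup_x|\mathrm{pr}(T_n\le x)-H(x)|\lesssim n^{-1/52}. \tag{A7}
$$
The bound $C\ell^An^{-1/52}$ tends to zero if $\delta_1<1/(52A)$. ∎

### A.3. Proof of Theorem 1

Decreasing $\tau$ if necessary, we may assume that $1/(1-\rho)<\tau<3/2$. Put $c=\tau(1-\rho)-1\in(0,1/2)$. We have $\hat J_n=V_w$ with $N=\tilde n$ and $w(h)=\mathcal K(h/b_n)$.

Let $1\le h<\tilde n$. Since $\Theta$ is a correlation matrix, $|w(h)|\le1$, and so the tail assumption gives $|w(h)|\le C(b_n/h)^\tau$. The triangle inequality gives
$$
1-w(h)=\tfrac12\|\eta_{h+1}-\eta_1\|_2^2\le\tfrac12h^2\|\eta_2-\eta_1\|_2^2=h^2\omega_n .
$$
Lemma 2 therefore yields
$$
E|\hat J_n-E\hat J_n|_\infty\lesssim n^{-1/2}+b_n^\tau n^{1-\tau}\lesssim n^{-c},\qquad|E\hat J_n-\Xi_n|_\infty\le C(\omega_n+n^{-1}). \tag{A8}
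$$

When $\theta\le1/2$, (A4) implies $|\hat\Xi_n-\Xi_n|_\infty\le C(|\hat J_n-\Xi_n|_\infty+\theta)$. Applying (A5) and Lemma 5 conditionally on the data, we obtain
$$
\kappa:=\sup_x|\hat H(x)-H(x)|\lesssim(|\hat J_n-\Xi_n|_\infty+\theta)^{1/13}. \tag{A9}
$$
This also holds when $\theta>1/2$, because $\kappa\le1$. By (A8) and Jensen's inequality, $E\kappa\lesssim(n^{-1}+\omega_n)^{c/13}$. For sufficiently small $\delta_2$, both this bound and (A7) tend to zero.

The function $H$ is continuous by Lemma 4. Hence (A7) shows that $H(T_n)$ converges in distribution to the uniform law on $(0,1)$. Also $|H(\widehat{\mathrm{cv}}_\alpha)-(1-\alpha)|\le\kappa$, which tends to zero in probability. Finally,
$$
\mathrm{pr}\{H(T_n)>H(\widehat{\mathrm{cv}}_\alpha)\}\le\mathrm{pr}(T_n>\widehat{\mathrm{cv}}_\alpha)\le\mathrm{pr}\{H(T_n)\ge H(\widehat{\mathrm{cv}}_\alpha)\},
$$
and both outer terms tend to $\alpha$ by Slutsky's lemma. ∎

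### A.4. Proof of Theorem 2

Let $B_0,\ldots,B_p$ be uniform on $\{0,1\}$ and $e_{i1},e_{i2},e_{i3}$ be uniform on $\{-1,1\}$, all independent. Put
$$
(\varepsilon_{i,1},\varepsilon_{i,2},\varepsilon_{i,3})=2B_0B_i\big(e_{i1},\,2^{-1/2}e_{i2}(e_{i1}+e_{i3}),\,e_{i3}\big)\qquad(i=1,\ldots,p),
$$
and fill the other consecutive groups of three times with independent copies. This is a bounded white noise with unit variances, and $\beta_h=0$ for $h\ge3$. If a group is cut in two, the joint law of the parts and the product of their laws both give mass at least $1/4$ to the origin. Thus $\beta_2\le\beta_1\le3/4$, and Conditions 1–3 hold.

The product $\varepsilon_{i,t+k}\varepsilon_{j,t}$ has variance $1$ if its two times lie in different groups. Otherwise its variance is $4$ for $i=j$ and $2$ for $i\ne j$.

Now consider its covariance with $\varepsilon_{i,s+k}\varepsilon_{j,s}$ for $s>t$. If the four times are not in one group, then the first or the last group involved contains either a single factor or two factors at distinct times. The covariance then vanishes. If they are in one group, then $k=1$ and $s=t+1$, and the covariance is $4$ for $i=j$ and $0$ otherwise. The normalized sums in Condition 4 thus have variance at least one, and by Lemma 1 that condition holds with $\iota=2$.

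Let $G'\sim N(0,E\hat J_n)$. The calculation above shows that the coordinates $(i,i,1)$ of $G$ and $G'$ have respective variances
$$
v=17/3+O(n^{-1}),\qquad v'=17/3-8\omega_n/3+O(n^{-1}).
$$
All other coordinates of $G'$ have variance at most $2+O(n^{-1})$. The $p$ coordinates $(i,i,1)$ of $S$ are centred and independent given the copies of $B_0$. They are therefore uncorrelated, and the corresponding coordinates of $G$ are independent.

Take $\delta_3\le1$. Then $p\to\infty$ and $n\omega_n\to\infty$, so eventually $v/v'\ge1+\omega_n/3$. Fix $\lambda>0$ and choose $x$ such that $\mathrm{pr}(|G_1|>x)=\lambda/p$. Then $x^2\sim(34/3)\log p$ and $H(x)\le(1-\lambda/p)^p\le e^{-\lambda}$. The function $e^{y^2/2}\mathrm{pr}\{|N(0,1)|>y\}$ decreases on $y\ge0$, so a union bound gives
$$
\mathrm{pr}(|G'|_\infty>x)\le\lambda\exp\{-\omega_nx^2/(6v)\}+d\exp(-x^2/5)\to0 .
$$

The matrix $E\hat J_n$ satisfies (A4). Hence (A9) holds with $E\hat J_n$ and $G'$ in place of $\Xi_n$ and $G$. By the first bound in (A8),
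$$
E|\hat H(x)-\mathrm{pr}(|G'|_\infty\le x)|\lesssim n^{-c/13}.
$$
Choose $\delta_3$ so small that this bound and (A7) tend to zero. The same choice serves for smaller $\rho$, since $c$ then increases. It follows that $\hat H(x)\to1$ in probability, so $\mathrm{pr}(\widehat{\mathrm{cv}}_\alpha\le x)\to1$. On the other hand, $\liminf\mathrm{pr}(T_n>x)\ge1-e^{-\lambda}$. Letting $\lambda\to\infty$ proves the theorem. ∎
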